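\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\miop}{\mathbb{I}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\setb}{\mathcal{B}}
\newcommand{\setk}{\mathcal{K}}
\newcommand{\sett}{\mathcal{T}}
\newcommand{\setv}{\mathcal{V}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\sdec}{\sigma_{\textnormal{dec}}}
\newcommand{\sth}{\sigma_{\Theta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Converse for Layered Probabilistic Shaping with a Mismatched Gaussian Prior, and an Asymptotically Sharp Dual Sudakov Inequality}
\author{Claude}
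\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In layered probabilistic shaping (PS), the decoder learns about the shaping only through a prior in its metric. For the Gaussian channel with signal-to-noise ratio $P\geq e$ and a Gaussian prior of any variance $S\geq P^{1/3}$, the layered PS rate $\frac12\log\frac{P(1+S)^2}{P+S^2}$ is shown to be the capacity, with an exponential strong converse. The converse covers all codes, linear or not, whose decision regions for the scaled channel output are translates of one set. It follows from a rate--distortion theorem for arbitrary sources in which the distribution of the error is prescribed exactly. The same theorem has two geometric consequences. First, in any dimension, a Euclidean ball of radius $r\geq1$ can be covered by $\exp(r^2/(2e)+O(r^{4/3}))$ translates of any symmetric convex set of Gaussian measure at least $1/2$, and the constant $1/(2e)$ is optimal. Second, the threshold of the theta series of a sequence of lattices is at least $\sqrt e$ times its decoding threshold, and the factor $\sqrt e$ is optimal.
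\end{abstract}

\section{Introduction}

Probabilistic shaping (PS) is practical because it can be separated from forward error correction (FEC) \cite{bss}. The transmitter uses a shaped subset of a large code. The decoder searches the large code, and the shaping enters only as a prior in its metric. B\"ocherer \cite{boc} formalized this as layered PS and derived an achievable rate for every metric, namely the input entropy minus a cross-entropy called uncertainty. His derivation uses a random code. It leaves open whether the loss caused by a wrong prior belongs to the decoder, or whether a better code can remove it.

Earlier work on this question concerns achievability. Achtenberg and Raphaeli \cite{ar} give rates for decoders that ignore the shaping. Merhav and B\"ocherer \cite{mb} show that an optimized metric removes the loss for random linear codes. On the additive white Gaussian noise (AWGN) channel, a Gaussian prior amounts to scaling the output before lattice decoding \cite{lb}. With the right scaling, lattice decoding achieves capacity \cite{ez,cdl}. Without scaling it achieves $\frac12\log P$, which Loeliger \cite{loe} conjectured to be the limit; see the account in \cite{dzb}. A converse faces two difficulties. A code may be much denser inside the shaping region than it is on average, so volume arguments do not apply. Moreover, after scaling, the effective noise contains the code word itself, so the code designer has some control over the noise.

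In this work, we prove a converse that handles both difficulties and needs no algebraic structure. For signal-to-noise ratio (SNR) $P\geq e$, the layered PS rate is the capacity for every Gaussian prior of variance at least $P^{1/3}$. The tool is a rate--distortion theorem. It compresses an \emph{arbitrary} source at the Gaussian rate, so that the error has exactly the distribution of the effective noise. A decoder cannot distinguish this error from the effective noise, so it recovers the code word from the compressed version. The theorem is proven by a sequence of Gaussian observations whose mutual informations cancel, leaving only terms that can be bounded by the power.

Since the decision region is arbitrary, the theorem is also a statement about sets of large Gaussian measure. We use it to find the asymptotically optimal constant in the dual Sudakov inequality \cite{ptj}. We also use it to answer a question of Campello, Dadush, and Ling \cite{cdl} on decoding and smoothing of lattices.

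Section~\ref{sec:prelim} collects notation and known facts, and Section~\ref{sec:setup} defines the transceiver. The main results are stated in Section~\ref{sec:results}. Section~\ref{sec:convex} treats convex decision regions. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are natural. We write $\entop$, $h$, and $\miop$ for entropy, differential entropy, and mutual information, and $\eqd$ for equality in distribution. The Euclidean norm on $\R^n$ is $|\cdot|$, the unit ball is $\setb$, and the standard Gaussian measure is $\gamma$. Unless stated otherwise, $N$ and $G$ have distribution $\gamma$ and are independent of the other variables. A set $\setk$ is symmetric if $\setk=-\setk$. Lattices have full rank. The open Voronoi cell of a lattice $\Lambda$ is $\setv$, and $\vol(\Lambda)$ is its volume.

\subsection{Gaussian Observations}

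Let $X\in\R^n$ with $\expop|X|^2<\infty$. We call a nonzero multiple of $\sqrt t X+N$ an \emph{observation of strength} $t$ and define
\begin{align}
I(t)=\miop(X;\sqrt tX+N),\qquad\text{so that}\quad I(t)\leq \frac t2\expop|X|^2.\label{eq:linear}
\end{align}
Two observations $A,B$ of strengths $s,t$ with independent noises are together equivalent to one of strength $s+t$. They are conditionally independent given $X$, and therefore
\begin{align}
\miop(A;B)=I(s)+I(t)-I(s+t).\label{eq:cancel}
\end{align}
If $\expop|X|^2\leq n$, then
\begin{align}
I(t)-I(s)\leq\frac n2\log\frac{1+t}{1+s},\qquad 0\leq s\leq t.\label{eq:increment}
\end{align}
Indeed, the left-hand side is the information in an observation of strength $t-s$, given one of strength $s$. The latter yields a linear estimate of $X$ with mean squared error at most $n/(1+s)$. Subtracting this estimate and applying the Gaussian capacity bound gives \eqref{eq:increment}.

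\subsection{Known Results}

\begin{itemize}
\item \emph{Transport} \cite{tal}: If $\gamma(\setk)>0$, then $N\sim\gamma$ and $N'\sim\gamma(\cdot|\setk)$ can be coupled so that
\begin{align}
\expop|N-N'|^2\leq-2\log\gamma(\setk).\label{eq:talagrand}
\end{align}
\item \emph{Shift} \cite[Section~3.3]{lt}: If $\setk$ is symmetric and measurable, then
\begin{align}
\gamma(x+\setk)\geq e^{-|x|^2/2}\gamma(\setk).\label{eq:shift}
\end{align}
\item \emph{Good lattices} \cite{pol,loe}: For all $\sigma,\delta>0$, there are lattices $\Lambda_n\subset\R^n$ with $\vol(\Lambda_n)\leq(2\pi e\sigma^2)^{n/2}e^{n\delta}$ and $\Pr(\sigma N\notin\setv_n)\to0$.
\item \emph{Semicontinuity} \cite{pos}: Mutual information is lower semicontinuous under weak convergence of the joint distribution.
\end{itemize}

\section{Layered Probabilistic Shaping with a Gaussian Prior}
\label{sec:setup}

The transceiver is as follows.
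\begin{itemize}
\item \emph{Channel:} The output is $Y=x+N\in\R^n$.
\item \emph{Encoding:} The code words $x_1,\dotsc,x_M$ are equally likely and satisfy $|x_m|^2\leq nP$. The transmission rate is $\frac1n\log M$.
\item \emph{Metric:} The receiver assumes a Gaussian (Maxwell--Boltzmann) prior of variance $S\in(0,\infty]$, where $S=\infty$ means no prior. Its symbol metric is
\begin{align}
q(a,y)=e^{-\frac{a^2}{2S}}e^{-\frac{(y-a)^2}{2}}\propto e^{-\frac{(a-\alpha y)^2}{2\alpha}},\qquad\alpha=\frac S{1+S},\quad\beta=1-\alpha.
\end{align}
If the large code is a lattice coset, the decoder thus outputs the coset point closest to $\alpha Y$.
\item \emph{Decoding:} We allow a wider class of decoders. The designer chooses any measurable $\setk\subseteq\R^n$ for which the sets $x_m-\setk$ are pairwise disjoint. The decoder outputs $m$ if $x_m-\alpha Y\in\setk$, and fails if there is no such $m$. Lattice decoding is the case $\setk=\setv$.
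\item \emph{Correct decoding:} Since $x_m-\alpha Y=\beta x_m-\alpha N$ and $N\eqd-N$, the probability of correct decoding is
\begin{align}
P_c=\frac1M\sum_{m=1}^M\Pr(\beta x_m+\alpha N\in\setk).
\end{align}
\end{itemize}
The \emph{capacity} $C(P,S)$ is the supremum of the rates achievable with $P_c\to1$ as $n\to\infty$.

\begin{remark}
The rate of \cite{boc} for the metric $q^s$ is the positive part of
\begin{align*}
\entop(X)-\expop\Bigl[-\log\frac{q(X,Y)^s}{\sum_aq(a,Y)^s}\Bigr].
\end{align*}
For a Gaussian input of power $P$ on a fine grid, the sums become integrals, and the best $s$ gives the positive part of
\begin{align}
R(P,S)=\frac12\log\frac P{\beta^2P+\alpha^2}=\frac12\log\frac{P(1+S)^2}{P+S^2}.\label{eq:rate}
\end{align}
This explains the formula. We prove its achievability directly.
\end{remark}

\begin{remark}
The code need not be linear, and $\setk$ need not be convex or bounded. For example, decoding modulo a shaping lattice is included. Decoders that exploit the boundary of a finite constellation are not included.
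\end{remark}

\section{Main Results}
\label{sec:results}

\subsection{Compression with a Prescribed Error Distribution}

\begin{theorem}\label{thm:coupling}
Let $X$ be any random vector in $\R^n$ with $\expop|X|^2<\infty$.
\begin{enumerate}
\item[(a)] For every $\sigma>0$, there is a random vector $U$, jointly distributed with $X$, such that
\begin{align}
X-U\eqd\sigma N,\qquad\miop(X;U)\leq\frac{\expop|X|^2}{2e\sigma^2}.
\end{align}
\item[(b)] Suppose $\expop|X|^2\leq nP$, and let $b\in[0,1)$ and $\tau>0$ satisfy
\begin{align}
b^2P+\tau\leq P/e,\qquad b^3P\leq(1-b)\tau.\label{eq:conditions}
\end{align}
Then there is a $U$ such that
\begin{align}
X-U\eqd bX+\sqrt\tau N,\qquad\miop(X;U)\leq\frac n2\log\frac P{b^2P+\tau}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:chain}--\ref{sec:proof coupling}.
\end{proof}

Both bounds are sharp. For a white Gaussian $X$ of variance $P$, the bound in (b) is the rate--distortion function at the mean squared error of $X-U$. The same holds in (a) for variance $e\sigma^2$.

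Only the marginal distribution of the error is prescribed, and the error may depend on $X$. An independent Gaussian error gives the familiar bound $\frac n2\log(1+P/\sigma^2)$, as in universal quantization \cite{zf}. For $P\geq e\sigma^2$, part (b) with $b=0$ removes the $1$ from this bound. It does so for every source and for all difference distortion measures at once, including those that do not decompose over the coordinates.

\subsection{Capacity}

\begin{theorem}\label{thm:capacity}
Suppose $S\in[P^{1/3},\infty]$ and $R(P,S)\geq\frac12$. Then
\begin{align}
C(P,S)=R(P,S).
\end{align}
In addition, $C(P,\infty)=P/(2e)$ for $P\leq e$. In both cases, lattice cosets with lattice decoding achieve the capacity, and every code of every length $n$ with $P_c>0$ satisfies
\begin{align}
\log M\leq nC(P,S)+2D+2\sqrt{2nD},\qquad D=\log\frac2{P_c}.\label{eq:strong}
\end{align}
\end{theorem}
\begin{proof}
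See Sections~\ref{sec:converse} and~\ref{sec:achievability}.
\end{proof}

By \eqref{eq:strong}, $P_c$ decays exponentially in $n$ at every rate above capacity.

For $P\geq e$, the condition $R(P,S)\geq\frac12$ holds for all $S\geq P^{1/3}$. To see this, note that $\beta^2P+\alpha^2$ is convex in $\alpha$, so it suffices to check the end points. At $S=\infty$ we have $e^{2R}=P\geq e$, and at $S=P^{1/3}$ we have $e^{2R}=S(1+S)>e$. In this range, the exact price of the wrong prior is
\begin{align}
\frac12\log(1+P)-C(P,S)=\frac12\log\left(1+\frac{(P-S)^2}{P(1+S)^2}\right).
\end{align}
It vanishes only for $S=P$, and no code can reduce it.

\begin{example}
At $P=100$, the Shannon capacity is $3.329$ bits. For priors of variance $S=5$, $10$, and $\infty$, the capacities are $2.424$, $2.959$, and $3.322$ bits. The end point $S=\infty$ gives Loeliger's value $\frac12\log P$ whenever $P\geq e$.
\end{example}

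\subsubsection*{Discussion}

Some restriction on $S$ is necessary. Fix a finite $S$ that is not an integer. Take $k=\lceil1+S\rceil$ equidistant points spanning $[-\sqrt P,\sqrt P]$, with spacing $a=2\sqrt P/(k-1)$, and put $\mu=1-\beta(k-1)>0$. Use a Gilbert--Varshamov code of relative distance $\delta$ on this alphabet, and let $\setk=\bigcup_m(\beta x_m+2\sqrt n\,\setb)$. Then $P_c\to1$. For code words $x\neq x'$ and any code words $u,u'$, we have
\begin{align*}
|x-x'-\beta(u-u')|\geq a\mu\sqrt{\delta n}.
\end{align*}
The decision regions are therefore disjoint if $a\mu\sqrt\delta>4$, which permits $\delta\to0$ as $P\to\infty$. Hence
\begin{align*}
\liminf_{P\to\infty}C(P,S)\geq\log k>\log(1+S)>R(P,S)\quad\text{for all }P.
\end{align*}
We do not know whether the exponent $1/3$ is optimal, and we do not determine $C(P,S)$ outside the ranges of Theorem~\ref{thm:capacity}.

\section{Convex Decision Regions}
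\label{sec:convex}

For convex sets, the error can be confined to the set at a cost that does not depend on the dimension.

\begin{proposition}\label{prop:convex}
Let $\setk\subseteq\R^n$ be symmetric and convex with $\gamma(\setk)=e^{-D}>0$, and let $\kappa\in(0,1)$. For every $X$ with $\expop|X|^2<\infty$, there is a $U$ such that $X-U\in\setk$ almost surely and
\begin{align}
\miop(X;U)\leq\frac{\expop|X|^2}{2e\kappa^2}+D\left(1+\frac{\kappa^2}{(1-\kappa)^2}\right).\label{eq:convex}
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof convex}.
\end{proof}

\subsection{The Dual Sudakov Inequality}

Let $\mathcal N(r\setb,\setk)$ be the least number of translates of $\setk$ that cover $r\setb$.

\begin{theorem}\label{thm:sudakov}
There is an absolute constant $c_0$ such that for every $n$, every symmetric convex $\setk\subseteq\R^n$ with $\gamma(\setk)\geq\frac12$, and every $r\geq1$,
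\begin{align}
\log\mathcal N(r\setb,\setk)\leq\frac{r^2}{2e}+c_0r^{4/3}.
\end{align}
The constant $1/(2e)$ cannot be decreased.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof sudakov}.
\end{proof}

\subsubsection*{Discussion}

The inequality with an absolute constant is due to Pajor and Tomczak-Jaegermann \cite{ptj}. Talagrand's proof by the shift inequality \cite[Section~3.3]{lt} gives $2r^2+\log2$ in our normalization. A recent information-theoretic proof is in \cite{pz}. To our knowledge, the optimal constant was not known.

For the usual formulation, let $\setk$ be the unit ball of a norm and put $\ell=\expop\|N\|_\setk$. The median of $\|N\|_\setk$ is at most its mean \cite{kwa}, so Theorem~\ref{thm:sudakov} gives
\begin{align}
\log\mathcal N(\setb,\varepsilon\setk)\leq\left(\frac1{2e}+o(1)\right)\frac{\ell^2}{\varepsilon^2}\qquad\text{as }\ell/\varepsilon\to\infty,
\end{align}
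uniformly over all norms and dimensions.

\subsection{Decoding and Smoothing of Lattices}

The theta series of $\Lambda$ is $\Theta_\Lambda(t)=\sum_{x\in\Lambda}e^{-|x|^2/(2t)}$. For a sequence of lattices $\Lambda_n$, define
\begin{align}
\sdec=\sup\{\sigma\colon\Pr(\sigma N\notin\setv_n)\to0\},\qquad\sth=\sup\{\sigma\colon\Theta_{\Lambda_n}(\sigma^2)\to1\},
\end{align}
with $\sup\emptyset=0$.

\begin{theorem}\label{thm:theta}
For every lattice and every $\kappa\in(0,1)$,
\begin{align}
\log\Theta_\Lambda(e\kappa^2)\leq\left(1+\frac{\kappa^2}{(1-\kappa)^2}\right)\log\frac1{\gamma(\setv)}.\label{eq:theta}
\end{align}
Consequently, every sequence of lattices satisfies
\begin{align}
\sqrt e\,\sdec\leq\sth\leq2\sdec.\label{eq:thresholds}
\end{align}
Both bounds are attained. The lower bound is attained by every AWGN-good sequence, that is, whenever $\Lambda_n\subset\R^n$ and $\vol(\Lambda_n)^{2/n}\to2\pi e\sdec^2\in(0,\infty)$.
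\end{theorem}
\begin{proof}
See Section~\ref{sec:proof theta}.
\end{proof}

\subsubsection*{Discussion}

Chung, Dadush, Liu, and Peikert \cite[Lemma~3.4]{cdlp} proved $\sdec\leq\sth\leq2\sdec$. Campello, Dadush, and Ling \cite[Section~IV-B]{cdl} observed the ratio $\sqrt e$ for random lattices and asked whether a tighter connection holds. For thresholds, \eqref{eq:thresholds} is the tightest one possible.

By Poisson summation, $\Theta_\Lambda(1/(4\pi^2s^2))-1$ is the flatness factor of the dual lattice $\Lambda^*$ at noise variance $s^2$. Thus the duals of \emph{every} AWGN-good sequence have vanishing flatness factor for all $s^2>\lim\vol(\Lambda_n^*)^{2/n}/(2\pi)$, which is the best possible range.

The reverse implication, also asked about in \cite{cdl}, is false. Take an AWGN-good sequence with $\sdec=1$, and form the orthogonal sum with $a\Z^m$, where $m=\lfloor\sqrt n\rfloor$ and $a^2=2e\log m$. The limiting volume per dimension and $\sth=\sqrt e$ are unchanged, while $\sdec$ drops to $\sqrt e/2$.

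\section{Proofs}
\label{sec:proofs}

\subsection{Chaining Descriptions}
\label{sec:chain}

For random vectors $B,W$ in $\R^n$, define
\begin{align}
J(B\to W)=\inf\{\miop(B;U)\colon B-U\eqd W\}.
\end{align}
This depends only on the distributions of $B$ and $W$, and it is unchanged when both are scaled by the same nonzero factor. It is an analogue of Tao's entropy transport distance \cite{tao}, with mutual information in place of entropy.

\begin{lemma}\label{lem:chain}
The infimum is attained. If $W_k\to W$ in distribution, then $J(B\to W)\leq\liminf_kJ(B\to W_k)$. Moreover,
\begin{align}
J(B\to W)\leq J(B\to B')+J(B'\to W).\label{eq:triangle}
\end{align}
\end{lemma}
\begin{proof}
Consider couplings with $B-U_k\eqd W_k$. The pairs $(B,B-U_k)$ are tight, so every subsequence has a weakly convergent subsequence, and the limit has marginals $B$ and $W$. Semicontinuity of mutual information gives the first two claims.

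For \eqref{eq:triangle}, take an optimal $A$ for the first term and realize $B'=B-A$. Generate $A'$ from $B'$ by an optimal kernel for the second term, conditionally independently of $(B,A)$ given $B'$. Then $U=A+A'$ satisfies $B-U=B'-A'\eqd W$, and
\begin{align*}
\miop(B;U)\leq\miop(B;A)+\miop(B;A'|A)\leq\miop(B;A)+\miop(B,A;A').
\end{align*}
The last term equals $\miop(B';A')$.
\end{proof}

For $c\in[0,1)$ and $V>0$, put
\begin{align}
W(c,V)=\sqrt{cV}\,X+\sqrt{(1-c)V}\,N.
\end{align}
This is an observation of strength $c/(1-c)$. If $\expop|X|^2=n$, then $V$ is its power and $c$ is the fraction of that power due to $X$.

Let $\lambda>0$ and $v=1/(1+\lambda)$. The vector $A=(1-v)X-\sqrt{v(1-v)}\,N$ has strength $\lambda$, and $X-A=W(v,v)$. Hence
\begin{align}
J(X\to W(v,v))\leq I(\lambda).\label{eq:first step}
\end{align}

\subsection{Splitting the Strongest Observation}
\label{sec:splitting}

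We now replace the single term $I(\lambda)$ in \eqref{eq:first step} by many terms with the same total strength. Fix $\lambda\geq1$. To a list of non-negative numbers $L_1,\dotsc,L_k$ with sum $\lambda$, associate
\begin{align}
c=1-\sum_j\frac{L_j}{1+L_j},\qquad V=\prod_j\frac1{1+L_j},\qquad\Delta=\frac c{1-c}.\label{eq:list}
\end{align}
Start with the list consisting of $\lambda$ alone. In each step, replace a largest entry $L$ by the two entries $\Delta$ and $L-\Delta$. Let $(c_k,V_k)$ belong to the list with $k$ entries.

\begin{lemma}\label{lem:split}
Every step is well defined, that is, $0<\Delta\leq L$. For every $k$ and every $X$ with $\expop|X|^2<\infty$,
\begin{align}
J(X\to W(c_k,V_k))\leq\sum_{j=1}^kI(L_j).\label{eq:split}
\end{align}
Furthermore,
\begin{align}
0<c_k\leq\lambda^{-(k-1)},\qquad e^{-\lambda}\leq V_k\leq e^{c_k-1}.\label{eq:split bounds}
\end{align}
The numbers $c_k,V_k$ are continuous in $\lambda\geq1$, and both equal $\frac12$ at $\lambda=1$.
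\end{lemma}
\begin{proof}
For $k=1$, we have $c=V=1/(1+\lambda)$, and \eqref{eq:split} is \eqref{eq:first step}. Suppose the current list has $c>0$ and satisfies \eqref{eq:split}. Since $L$ is a largest entry,
\begin{align*}
\frac1{1+\Delta}=\sum_j\frac{L_j}{1+L_j}\geq\frac\lambda{1+L}.
\end{align*}
Therefore $\ell:=L-\Delta\geq(\lambda-1)(1+\Delta)\geq\lambda-1\geq0$, and the step is well defined. By \eqref{eq:list}, the new list has
\begin{align}
c'=\frac L{1+L}-\frac\ell{1+\ell}=\frac\Delta{(1+\ell)(1+L)},\qquad V'=\frac{V(1+L)}{(1+\ell)(1+\Delta)}.\label{eq:update}
\end{align}
In particular, $0<c'\leq c/(1+\ell)\leq c/\lambda$.

Write $B=W(c,V)=bX+\sqrt\tau N$, so that $b^2/\tau=\Delta$ and $V=\tau(1+\Delta)$. Put
\begin{align*}
A=\frac b{1+\ell}\bigl(\ell X+\sqrt\ell\,G\bigr).
\end{align*}
Then $B-A=b'X+\sqrt{\tau'}\,N''$, where $N''$ is standard Gaussian and independent of $X$, and
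\begin{align*}
b'=\frac b{1+\ell},\qquad\tau'=\tau+\frac{b^2\ell}{(1+\ell)^2}.
\end{align*}
Comparing with \eqref{eq:update}, we find
\begin{align*}
b'^2+\tau'=\frac{\tau(1+\ell+\Delta)}{1+\ell}=V',\qquad b'^2=\frac{cV}{(1+\ell)^2}=c'V'.
\end{align*}
Thus $B-A\eqd W(c',V')$. The observations $A$ and $B$ have strengths $\ell$ and $\Delta$ and independent noises. By \eqref{eq:cancel},
\begin{align*}
J(W(c,V)\to W(c',V'))\leq\miop(A;B)=I(\ell)+I(\Delta)-I(L).
\end{align*}
We add this to \eqref{eq:split} and use \eqref{eq:triangle}. The term $I(L)$ cancels, which proves \eqref{eq:split} for the new list.

The bounds on $V_k$ follow from $t/(1+t)\leq\log(1+t)\leq t$. Each step is a continuous map of the sorted list, which gives continuity in $\lambda$. For $\lambda=1$, each step has $L=\Delta=1$ and only appends a zero.
\end{proof}

\subsection{Compression with a Prescribed Error Distribution}
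\label{sec:proof coupling}

\emph{Proof of Theorem~\ref{thm:coupling}(a).} By \eqref{eq:linear} and \eqref{eq:split},
\begin{align*}
J(X\to W(c_k,V_k))\leq\frac\lambda2\expop|X|^2.
\end{align*}
Let $\lambda\downarrow1$, and choose $k=k(\lambda)$ so large that $c_k\to0$. Then $V_k\to1/e$ by \eqref{eq:split bounds}, and Lemma~\ref{lem:chain} gives $J(X\to N/\sqrt e)\leq\frac12\expop|X|^2$. Applying this to $X/(\sigma\sqrt e)$ proves the claim.

\medskip\noindent
\emph{Proof of Theorem~\ref{thm:coupling}(b).} By scaling, we may assume $P=1$. Call $(c,V)$ \emph{admissible} if
\begin{align*}
J(X\to W(c,V))\leq\frac n2\log\frac1V\qquad\text{for every $X$ with }\expop|X|^2\leq n.
\end{align*}
We must show that the pair $V=b^2+\tau$, $c=b^2/V$ is admissible. We use three facts.
\begin{itemize}
\item The pairs $(v,v)$ with $0<v<1$ and the pairs $(c_k,V_k)$ are admissible. This follows from \eqref{eq:first step}, \eqref{eq:split}, and \eqref{eq:increment} with $s=0$.
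\item Limits of admissible pairs are admissible, by Lemma~\ref{lem:chain}.
\item If $(c,V)$ and $(\tilde c,\tilde V)$ are admissible, then so is $(c\tilde c,V\tilde V)$. To see this, apply the second pair to the source $W(c,V)/\sqrt V$, whose second moment is at most $n$. After rescaling by $\sqrt V$, the resulting error is distributed as $W(c\tilde c,V\tilde V)$. The costs add by \eqref{eq:triangle}.
\end{itemize}

\emph{Case $b\leq V$.} Here $0\leq c\leq V\leq1/e$. By taking limits, it suffices to treat $0<c<V<1/e$. Choose $\lambda_0>1$ with $e^{-\lambda_0}>V$. By \eqref{eq:split bounds}, there is a $k$ with $c_k/V_k<c/V$ at $\lambda=\lambda_0$. At $\lambda=1$, the ratio $c_k/V_k$ equals $1>c/V$. Hence $c_k/V_k=c/V$ for some $\lambda\in(1,\lambda_0)$. For this $\lambda$, we have $v:=V/V_k\leq Ve^{\lambda_0}<1$. Thus $(c,V)=(vc_k,vV_k)$ is admissible.

\emph{Case $b>V$.} Here $\tau<\tau_0:=b(1-b)$. Put
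\begin{align*}
W=bX+\sqrt\tau N,\qquad A=\sqrt{\tau_0-\tau}\,G,\qquad B=W+A\eqd W(b,b).
\end{align*}
With $\lambda=(1-b)/b$, inequality \eqref{eq:first step} gives $J(X\to B)\leq I(\lambda)$. Since $A$ is independent of $W$,
\begin{align*}
J(B\to W)\leq\miop(A;B)=h(B)-h(W)=\frac n2\log\frac{\tau_0}\tau+I(b^2/\tau_0)-I(b^2/\tau).
\end{align*}
The second condition in \eqref{eq:conditions} says that $b^2/\tau\leq\lambda$. We can therefore apply \eqref{eq:increment} both to $I(\lambda)-I(b^2/\tau)$ and to $I(b^2/\tau_0)$. This yields
\begin{align*}
J(X\to W)\leq\frac n2\log\frac{(1+\lambda)\,\tau_0\,(1+b^2/\tau_0)}{\tau(1+b^2/\tau)}=\frac n2\log\frac1V,
\end{align*}
because $1+\lambda=1/b$ and $\tau_0+b^2=b$.\qed

\subsection{Converse}
\label{sec:converse}

Let $C^*$ be the value of the capacity asserted in Theorem~\ref{thm:capacity}. We prove \eqref{eq:strong} with $C^*$ in place of $C(P,S)$. Following the transport approach to strong converses \cite{mar}, we first change the noise so that decoding never fails.

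Put $p(x)=\Pr(\beta x+\alpha N\in\setk)$. At least $MP_c/2=Me^{-D}$ code words satisfy $p(x)\geq P_c/2=e^{-D}$. Let $X$ be uniform on these code words. Given $X=x$, let $N'$ have the distribution $\gamma$ conditioned on $\{z\colon\beta x+\alpha z\in\setk\}$, and couple it with $N\sim\gamma$ as in \eqref{eq:talagrand}. Then $N$ is independent of $X$, and $\expop|N-N'|^2\leq2D$. With $\eta=\sqrt{2D/n}$, define
\begin{align*}
B&=\beta X+\alpha(N+\sqrt\eta\,G),\\
W'&=\beta X+\alpha N',\\
A&=B-W'=\alpha(N-N'+\sqrt\eta\,G).
\end{align*}
By construction, $W'\in\setk$ almost surely.

\emph{From $X$ to $B$.} We apply Theorem~\ref{thm:coupling}(b) with $b=\beta$, $\tau=(1+\eta)\alpha^2$, and the power bound $(1+\eta)P$. The conditions \eqref{eq:conditions} then read $R(P,S)\geq\frac12$ and $P\leq S^3$. If $S=\infty$ and $P\leq e$, we apply part (a) instead. In both cases,
\begin{align}
J(X\to B)\leq nC^*.\label{eq:X to B}
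\end{align}

\emph{From $B$ to $W'$.} We have $\miop(A;B)=h(B)-h(W')+\miop(W';A)$. Since $B=W'+A$, we also have $\miop(X;B)\leq\miop(X;W')+\miop(X;A|W')$. Together, these give
\begin{align}
\miop(A;B)\leq h(B|X)-h(W'|X)+\miop(X,W';A).\label{eq:three terms}
\end{align}
The vector $G$ is independent of $(X,N,N')$, so by \eqref{eq:linear},
\begin{align*}
\miop(X,W';A)\leq\miop(N-N';A)\leq D/\eta.
\end{align*}
Given $X=x$, the density of $N'$ on its support is the Gaussian density divided by $p(x)$. Hence
\begin{align*}
h(B|X)-h(W'|X)&=\frac n2\log(1+\eta)-\expop\log p(X)+\frac12\expop\bigl(|N|^2-|N'|^2\bigr)\\
&\leq\frac{n\eta}2+D+\expop\langle N,N-N'\rangle\\
&\leq\frac{n\eta}2+D+\sqrt{2nD}.
\end{align*}
Since $n\eta/2+D/\eta=\sqrt{2nD}$, inequality \eqref{eq:three terms} gives
\begin{align}
J(B\to W')\leq D+2\sqrt{2nD}.\label{eq:B to W}
\end{align}

By \eqref{eq:X to B}, \eqref{eq:B to W}, and Lemma~\ref{lem:chain}, there is a $U$ with $X-U\in\setk$ almost surely and $\miop(X;U)\leq nC^*+D+2\sqrt{2nD}$. The sets $x_m-\setk$ are disjoint, so $U$ determines $X$. Therefore $\miop(X;U)=\entop(X)\geq\log M-D$, which proves \eqref{eq:strong}.\qed

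\subsection{Achievability}
\label{sec:achievability}

This part is known in substance \cite{loe,ez}. We use the Gaussian averaging of \cite{cdl}. Fix $P'<P$ and $\delta>0$, and put $\sigma^2=\beta^2P'+\alpha^2$. Take good lattices for $\sigma$ and $\delta$ as in Section~\ref{sec:prelim}, with error probabilities $\varepsilon_n\to0$. For $X=\sqrt{P'}G$, we have $\beta X+\alpha N\eqd\sigma N$.

Call $x\in\R^n$ \emph{usable} if
\begin{itemize}
\item $|x|^2\leq nP$,
\item the density of $X$ at $x$ is at most $(2\pi eP')^{-n/2}e^{n\delta}$, and
\item $\Pr(\beta x+\alpha N\notin\setv_n)\leq\sqrt{\varepsilon_n}$.
\end{itemize}
By the law of large numbers and Markov's inequality, $X$ is usable with probability at least $\frac12$ for large $n$. The usable points therefore have volume at least $\frac12(2\pi eP')^{n/2}e^{-n\delta}$. Averaging over the cosets of $\Lambda_n$, we find a coset with at least $\frac12(P'/\sigma^2)^{n/2}e^{-2n\delta}$ usable points, and we take these as code words. Letting $P'\uparrow P$ and $\delta\downarrow0$ shows that $R(P,S)$ is achievable.

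For $S=\infty$ and $P<e$, use such a code of power $e$ on $\lfloor nP/e\rfloor$ coordinates. Send zero on the other coordinates, and complete the lattice there by copies of $n\Z$. The additional error probability vanishes, and the rate approaches $P/(2e)$. This completes the proof of Theorem~\ref{thm:capacity}.\qed

\subsection{Convex Decision Regions}
\label{sec:proof convex}

Couple $N\sim\gamma$ and $N'\sim\gamma(\cdot|\setk)$ as in \eqref{eq:talagrand}, and put
\begin{align*}
\Xi=\frac\kappa{1-\kappa}(N-N').
\end{align*}
Given $(N,N')$, draw $T$ from $\gamma$ conditioned on $\Xi+\setk$. The divergence of this conditional distribution from $\gamma$ is $-\log\gamma(\Xi+\setk)$. By \eqref{eq:shift},
\begin{align*}
\miop(N;T)\leq\expop[-\log\gamma(\Xi+\setk)]\leq D+\frac12\expop|\Xi|^2\leq D+\frac{\kappa^2D}{(1-\kappa)^2}.
\end{align*}
Since $\setk$ is symmetric and convex,
\begin{align*}
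W:=\kappa N-(1-\kappa)T=\kappa N'+(1-\kappa)(\Xi-T)\in\setk.
\end{align*}
Thus $J(\kappa N\to W)\leq\miop(N;T)$. Combining this with Theorem~\ref{thm:coupling}(a) for $\sigma=\kappa$ and with Lemma~\ref{lem:chain} proves Proposition~\ref{prop:convex}.\qed

\subsection{The Dual Sudakov Inequality}
\label{sec:proof sudakov}

Put $\delta=1/r$ and $\rho=(1+\delta)r=r+1$. Let $\sett\subset\rho\setb$ be a maximal set whose pairwise differences lie outside $\delta\setk$. The sets $\frac2\delta x+\setk$ with $x\in\sett$ are disjoint, so \eqref{eq:shift} gives
\begin{align*}
\log|\sett|\leq\log2+2\rho^2r^2.
\end{align*}
By maximality, $\rho\setb\subseteq\sett+\delta\setk$.

Let $\kappa=1-\frac12r^{-2/3}$ and
\begin{align*}
\Gamma=\frac{\rho^2}{2e\kappa^2}+\left(1+\frac{\kappa^2}{(1-\kappa)^2}\right)\log2=\frac{r^2}{2e}+O(r^{4/3}).
\end{align*}
Let $X$ be uniform on a non-empty subset $\sett'$ of $\sett$. Proposition~\ref{prop:convex} gives a $U$ with $X\in U+\setk$ and $\entop(X|U)\geq\log|\sett'|-\Gamma$. Hence some translate of $\setk$ contains at least $e^{-\Gamma}|\sett'|$ points of $\sett'$.

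Applying this repeatedly to the points not yet covered, we cover $\sett$ by at most $1+e^\Gamma\log|\sett|$ translates of $\setk$. The same number of translates of $(1+\delta)\setk$ covers $\rho\setb$. Scaling by $1/(1+\delta)$ gives
\begin{align*}
\log\mathcal N(r\setb,\setk)\leq\Gamma+O(\log(r+1)),
\end{align*}
and all implied constants are absolute.

For optimality, take $\setk=\sqrt n\,\setb$ and $r=\sqrt{en}$. The median of a chi-squared variable is below its mean, so $\gamma(\setk)\geq\frac12$. Comparing volumes gives $\log\mathcal N(r\setb,\setk)\geq n/2=r^2/(2e)$, and $r\to\infty$ with $n$.\qed

\subsection{Decoding and Smoothing of Lattices}
\label{sec:proof theta}

Put $t=e\kappa^2$, and let $X$ take the value $x\in\Lambda$ with probability $e^{-|x|^2/(2t)}/\Theta_\Lambda(t)$. Then
\begin{align*}
\entop(X)=\log\Theta_\Lambda(t)+\frac{\expop|X|^2}{2e\kappa^2}.
\end{align*}
Apply Proposition~\ref{prop:convex} with $\setk=\setv$. The lattice translates of $\setv$ are disjoint, so $\miop(X;U)=\entop(X)$. The second moments cancel in \eqref{eq:convex}, and \eqref{eq:theta} remains.

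Applying \eqref{eq:theta} to $\Lambda_n/\sigma$ for $\sigma<\sdec$ and letting $\kappa\uparrow1$ gives $\sth\geq\sqrt e\,\sdec$. The union bound $\Pr(\sigma N\notin\setv)\leq\Theta_\Lambda(4\sigma^2)-1$, as in \cite{cdlp}, gives $\sth\leq2\sdec$.

By Poisson summation, $\Theta_\Lambda(t)\geq(2\pi t)^{n/2}/\vol(\Lambda)$. For an AWGN-good sequence, this implies $\sth^2\leq e\sdec^2$, so the lower bound is attained. For $\Lambda_n=\sqrt{8\log n}\,\Z^n$, the Gaussian tail estimate gives $\sdec=1$, and the product form of the theta series gives $\sth=2$. Thus the upper bound is attained as well.\qed

\end{document}
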